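\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\tP}{\widetilde P}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\pi}
\numberwithin{equation}{section}

\title{Poincar\'e's Inequality for Sliding-Window Counts:\\
A Reflection Proof of the Optimal State-Space Order}
\author{Claude}
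\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slide a window of length $n$ along a stationary reversible Markov chain with
$m$ states and irreducible kernel $P$, and let $\tP_n$ be the one-step kernel
of the occupation counts in the window. Xiang and Zhang proved that the best
constant in $\Gap(\tP_n)\ge c_m^\star\Gap(P)/n$ lies between $1/(1080m)$ and
$q_{m-2}$, where $q_0=1/4$ and $q_{r+1}=q_r(1-q_r)$. We give a short,
self-contained proof of
\[
 \frac1{32m}\le c_m^\star\le q_{m-2}=\frac1{m+\log m+O(1)}.
\]
The lower bound compares the window that begins with a given block of the path
to the window that ends with it. A martingale identity bounds the variance in
terms of the difference of their conditional means, and a reflection at one
fixed state bounds that difference. All window lengths are treated together,
and no excursion decomposition is used. The argument also bounds the relaxation
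time of $\tP_n$ by $37n$ times Kemeny's constant of $P$. The upper bound follows
from a birth--death chain and a telescoping sum.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A Poincar\'e inequality controls the fluctuations of a function by the size of
its local changes~\cite{BGL}. For a function of independent variables, the
Efron--Stein inequality~\cite{ES} does this by resampling each coordinate in
turn. If the variables are identically distributed and the function is
symmetric, all coordinates contribute equally, and it is enough to change one
of them.

Xiang and Zhang~\cite{XZ} studied the corresponding question for a sample drawn
from a Markov chain. Let $(X_t)_{t\in\mathbb Z}$ be a stationary chain on a set
$\Omega$ of $m\ge2$ states, whose kernel $P$ is irreducible and reversible with
respect to $\pi$. With $(e_x)$ the standard basis of $\mathbb R^\Omega$, put
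\[
 K_t=e_{X_t}+\dots+e_{X_{t+n-1}},
 \qquad
 \tP_n(k,\ell)=\Pp(K_1=\ell\mid K_0=k),
\]
for $k,\ell$ in the support of $K_0$. Their main theorem says that the
relaxation time of $\tP_n$ exceeds that of $P$ by a factor of at most order
$mn$, and that this order cannot be improved. The difficulty is that a shift
changes only the two ends of the window, while the letters of a Markov path
cannot be permuted freely. We show that reflecting the path about a single
state supplies all the symmetry that is needed.

\subsection{Notation and conventions}

The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m\ge-1$.
The gap of a reversible kernel is one minus its second largest eigenvalue. As
in~\cite{XZ}, a kernel on one point has gap $1$. We write $\Pp_x$ and $\E_x$
for the chain started at $x$, and set
\[
 \gamma=\Gap(P),\qquad
 \kappa=\sum_{i=2}^m\frac1{1-\lambda_i},\qquad
 T_v=\min\{t\ge0:X_t=v\},\qquad
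 h_v=\max_x\E_xT_v.
\]
The number $\kappa$ is Kemeny's constant. Note that $\gamma\le2$, $h_v\ge1$,
and $1/\gamma\le\kappa\le(m-1)/\gamma$.

The $L^2$ norm of a random variable is denoted by $\|\cdot\|$. For a real
function $F$ of the counts, let
\[
 H_t=F(K_t),\qquad \Delta_t=H_{t+1}-H_t,\qquad
 \delta=\|\Delta_0\|,\qquad \cD(F)=\tfrac12\delta^2.
\]
By stationarity, $\|\Delta_t\|=\delta$ for every $t$.

\subsection{Main results}

\begin{definition}[Normalized spectral-gap constant~\cite{XZ}]
The constant $c_m^\star$ is the infimum of $n\Gap(\tP_n)/\Gap(P)$ over $n\ge2$
and over irreducible reversible kernels $P$ with $m$ states. We put
$C_m^{\mathrm{opt}}=1/c_m^\star$.
\end{definition}

The following is \cite[Theorem~1.2]{XZ}, with $32$ in place of $1080$.

\begin{theorem}[Optimal state-space order]
\label{thm:main}
Let $q_0=1/4$ and $q_{r+1}=q_r(1-q_r)$. For all $m\ge2$,
\[
 \frac1{32m}\le c_m^\star\le q_{m-2}\le\frac1{m+2},
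\]
and $1/q_{m-2}=m+\log m+O(1)$ as $m\to\infty$. In particular,
$c_m^\star=\Theta(m^{-1})$ and $C_m^{\mathrm{opt}}=\Theta(m)$.
\end{theorem}

We deduce the lower bound from an inequality in which the number of states
does not appear.

\begin{theorem}[Single-anchor Poincar\'e inequality]
\label{thm:anchor}
For every irreducible reversible $P$, every $n\ge1$, every count function $F$,
and every state $v$,
\begin{equation}
 \Var(H_0)\le n\left(\frac1\gamma+16h_v+2\right)\cD(F).
 \label{eq:anchor}
\end{equation}
\end{theorem}

\begin{remark}[Kemeny's constant]
A good choice of $v$ gives $\Var(H_0)\le37n\kappa\,\cD(F)$; see
\eqref{eq:kemeny}. The factor $m$ therefore disappears for families in which
$\kappa\gamma$ is bounded, such as simple random walks on cycles. Neither
aperiodicity nor positivity of the entries of $P$ is assumed.
\end{remark}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

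Reveal the block $X_0,\dots,X_s$. Let $M_s$ be the conditional mean of $F$ on
the window that begins with this block, and $N_s$ its conditional mean on the
window that ends with it. The process $M$ is the Doob martingale of $H_0$. The
process $N$ has the same final value, and its increments have norm at most
$\delta$, because each is the conditional mean of one window shift. Expanding
a square gives
\[
 \Var(H_0)-\Var(M_0)\le\sum_{s=1}^{n-1}
 \bigl(2\delta\|M_s-N_s\|+\delta^2\bigr).
\]
If a block begins and ends at the same state, then completing it to the right
or to the left produces the same law of counts. We therefore extend the block
in both directions until each end is at $v$. This takes at most $2h_v$ shifts
on average and gives $\|M_s-N_s\|\le4h_v\delta$. Two elementary facts finish
the lower bound: $\Var(M_0)\le n\cD(F)/\gamma$, and $h_v\le2\kappa$ for some
$v$.

For the upper bound we take a birth--death chain that rarely moves up, and a
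test function that vanishes unless the top state is visited. In the limit only
one ascent followed by one descent contributes. The sojourn times are
independent geometric variables, and the energy of a product test telescopes.

\subsection{Related work and explanation}

The closest work is~\cite{XZ}, which contains the only previous proof of the
theorem that we know. As reported there, an earlier paper~\cite{XXZ} obtained
the order $1/n$ for entrywise positive kernels, with constants depending on
$P$.

The lower bound in~\cite{XZ} treats short and long windows separately. A long
window is then classified by whether it meets an anchor state. The proof uses
Palm inversion, an Efron--Stein inequality for deleted excursions, a weighted
stopped Carleson--Hardy inequality, and an average over anchors of large
stationary mass. None of these steps occurs here. We do retain the use of an
anchor and its hitting times. We also use two observations from that paper: a
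count function has the same conditional mean given either endpoint
\cite[Section~3.1]{XZ}, and the reversed past from the anchor can replace a
fresh future \cite[Section~7.4]{XZ}. The new step is the comparison of $M$ with
$N$, which makes the second observation sufficient for the whole window.

Martingale proofs of spectral-gap bounds are well established; see Lu and
Yau~\cite{LY}. Pairing the two directions of time is in the spirit of Lyons
and Zheng~\cite{LZ}, and exchanging two continuations at a common state is the
switching idea of Karlin and McGregor~\cite{KM}. Lemma~\ref{lem:anchor} is a
standard consequence of the random target lemma and the eigentime identity
\cite[Chapters~2--3]{AF}. The exponential moment in Lemma~\ref{lem:stopped} is
a discrete form of Khas'minskii's lemma~\cite{Kh}. We include proofs of both.

Our upper bound simplifies the construction in \cite[Section~9]{XZ}. The nested
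rare levels, the unimodal paths, the product tests and the optimal parameters
are due to Xiang and Zhang. We use one rarity parameter and pass to the limit
in the Poincar\'e inequality itself. This avoids their generating functions,
the truncation of the test function, and the diagonal choice of parameters.

\subsection{Proof roadmap and paper structure}

Section~\ref{sec:prelim} records what we need from reversibility, and
Section~\ref{sec:basic} contains three elementary estimates. The main argument
is in Section~\ref{sec:two}, and Section~\ref{sec:lower} deduces the lower
bound. Section~\ref{sec:upper}, which is independent of
Sections~\ref{sec:basic}--\ref{sec:lower}, proves the rest of
Theorem~\ref{thm:main}.

\section{Projected kernels, energies, and reversal}
\label{sec:prelim}

Detailed balance and the Markov property give two facts, valid for all
integers $s\le t$.
\begin{itemize}
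\item[(R1)] The word $(X_s,\dots,X_t)$ has the same law as its reversal.
\item[(R2)] Given this word, $(X_{s-j})_{j\ge0}$ and $(X_{t+j})_{j\ge0}$ are
independent $P$-chains started at $X_s$ and $X_t$.
\end{itemize}
By (R1) for $(X_0,\dots,X_n)$, the pair $(K_0,K_1)$ is exchangeable. Hence
$\tP_n$ is reversible for the law of $K_0$, with Dirichlet form $\cD$. Unless
$K_0$ is constant, the Rayleigh principle gives
\begin{equation}
 \Gap(\tP_n)=\min_{F:\,\Var(H_0)>0}\frac{\cD(F)}{\Var(H_0)}.
 \label{eq:rayleigh}
\end{equation}
For $P$ itself we write $\cE(g)=\ip{g}{(I-P)g}$, with the inner product of
$L^2(\pi)$, so that $\gamma\Var_\pi(g)\le\cE(g)$.

\section{Endpoint and hitting-time estimates}
\label{sec:basic}

\subsection{Dependence on the first letter}

\begin{lemma}[Endpoint estimate]
\label{lem:endpoint}
The function $g(x)=\E[H_0\mid X_0=x]$ satisfies
$\Var_\pi(g)\le n\cD(F)/\gamma$.
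\end{lemma}

\begin{proof}
The Markov property gives $\E[\Delta_0\mid X_0]=(Pg-g)(X_0)$, so
$\E[\Delta_0g(X_0)]=-\cE(g)$. Reversing $(X_0,\dots,X_n)$ changes the sign of
$\Delta_0$, so $\E[\Delta_0g(X_n)]=\cE(g)$. Subtracting and using
Cauchy--Schwarz,
\[
 2\cE(g)\le\delta\,\|g(X_n)-g(X_0)\|
 =\delta\sqrt{2\ip{g}{(I-P^n)g}}
 \le\delta\sqrt{2n\cE(g)}.
\]
The last step holds because $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$. Thus
$\gamma\Var_\pi(g)\le\cE(g)\le n\delta^2/2$.
\end{proof}

\subsection{One anchor and its hitting times}

\begin{lemma}[Choice of the anchor]
\label{lem:anchor}
Some state $v$ satisfies $h_v\le2\kappa$.
\end{lemma}

\begin{proof}
Take an orthonormal eigenbasis $\varphi_1=1,\varphi_2,\dots,\varphi_m$ of $P$
in $L^2(\pi)$. Then
\[
 \E_xT_y=\sum_{i=2}^m
 \frac{\varphi_i(y)^2-\varphi_i(x)\varphi_i(y)}{1-\lambda_i}.
\]
Indeed, $\sum_{i\ge2}\varphi_i(x)\varphi_i(y)=-1$ for $x\ne y$. So both sides,
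as functions of $x$, vanish at $y$ and solve $(I-P)\psi=1$ elsewhere, and this
system has a unique solution. It follows that $\sum_y\pi_y\E_xT_y=\kappa$ for
every $x$. Averaging over $x$ as well, we find a state $v$ with
$\sum_y\pi_y\E_yT_v\le\kappa$. Now average the inequality
$\E_xT_v\le\E_xT_y+\E_yT_v$ over $y\sim\pi$.
\end{proof}

The next lemma allows arbitrary dependence between the summands and their
number.

\begin{lemma}[Sums up to a hitting time]
\label{lem:stopped}
Suppose that, given a $\sigma$-field $\cG$, the variable $T$ is distributed as
the hitting time of $v$ from a $\cG$-measurable starting state. If $\xi_j\ge0$
and $\|\xi_j\|\le\delta$ for all $j\ge0$, then
\[
 \Bigl\|\E\Bigl[\,\sum_{0\le j<T}\xi_j\Bigm|\cG\Bigr]\Bigr\|\le2h_v\delta.
\]
\end{lemma}

\begin{proof}
Put $\theta=1-1/(2h_v)$. Let $Q$ and $\psi$ be the restrictions of $P$ and of
$x\mapsto\E_xT_v$ to $\Omega\setminus\{v\}$. Since $\psi\le h_v$, we have
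$Q\psi=\psi-1\le\theta(\psi-\frac12)$, that is,
$\psi\ge\frac12+\theta^{-1}Q\psi$. Iterating, and using
$Q^j\one(x)=\Pp_x(T_v>j)$, we get
\[
 \E_x\sum_{0\le j<T_v}\theta^{-j}\le2h_v,
\]
which is trivially true for $x=v$ also. By conditional Cauchy--Schwarz,
\[
 \E\Bigl[\sum_{j<T}\xi_j\Bigm|\cG\Bigr]^2
 \le\E\Bigl[\sum_{j<T}\theta^{-j}\Bigm|\cG\Bigr]\,
    \E\Bigl[\sum_{j\ge0}\theta^j\xi_j^2\Bigm|\cG\Bigr].
\]
The first factor is at most $2h_v$. The second has mean at most
$\delta^2/(1-\theta)=2h_v\delta^2$.
\end{proof}

\section{Two windows through a common block}
\label{sec:two}

For $0\le s\le n-1$, let $\cF_s=\sigma(X_0,\dots,X_s)$ and define
\[
 M_s=\E[H_0\mid\cF_s],\qquad
 N_s=\E[H_{s-n+1}\mid\cF_s],\qquad
 R_s=M_s-N_s.
\]
The window of $H_0$ begins at time $0$, and the window of $H_{s-n+1}$ ends at
time $s$. They coincide when $s=n-1$, so $M_{n-1}=H_0$ and $R_{n-1}=0$.

\subsection{The martingale decomposition}

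\begin{lemma}[Variance from two conditional means]
\label{lem:martingale}
We have
\[
 \Var(H_0)\le\Var(M_0)+\sum_{s=1}^{n-1}\bigl(2\delta\|R_s\|+\delta^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $1\le s\le n-1$. The variable $H_{s-n}$ involves only times up to $s-1$,
so $\E[H_{s-n}\mid\cF_s]=N_{s-1}$ by the Markov property. Therefore
\[
 N_s-N_{s-1}=\E[\Delta_{s-n}\mid\cF_s],
 \qquad \|N_s-N_{s-1}\|\le\delta.
\]
In the identity
\[
 R_{s-1}+(M_s-M_{s-1})=R_s+(N_s-N_{s-1}),
\]
the two terms on the left are orthogonal, since $M$ is a martingale. Hence
\[
 \|R_{s-1}\|^2+\|M_s-M_{s-1}\|^2\le\|R_s\|^2+2\delta\|R_s\|+\delta^2.
\]
Sum over $s$, and use $R_{n-1}=0$ and
$\sum_s\|M_s-M_{s-1}\|^2=\Var(H_0)-\Var(M_0)$.
\end{proof}

\subsection{Reflection at the anchor}

\begin{lemma}[Reflection estimate]
\label{lem:reflection}
For every state $v$ and every $0\le s\le n-1$, we have $\|R_s\|\le4h_v\delta$.
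\end{lemma}

\begin{proof}
Put $r=n-1-s$, so that $R_s=\E[H_0-H_{-r}\mid\cF_s]$. Look for $v$ on each
side of the block:
\[
 \sigma=\min\{i\ge0:X_{-i}=v\},\qquad
 \tau=\min\{j\ge0:X_{s+j}=v\}.
\]
Fix $i,j\ge0$ with $i+j\le r$, and condition on a value of the extended block
$(X_{-i},\dots,X_{s+j})$ for which $\sigma=i$ and $\tau=j$. The window of
$H_{-i}$ consists of this block and the $r-i-j$ letters after it. The window of
$H_{j-r}$ consists of the same block and the $r-i-j$ letters before it. Both
ends of the block equal $v$. By (R2), the two strings of added letters, read
outward, have the same law. As $F$ depends only on counts, $H_{-i}$ and
$H_{j-r}$ have the same conditional mean. Summing over $i$ and $j$ shows that
\[
 R_s=\E[U\mid\cF_s],\qquad
 U=H_0-H_{-r}-(H_{-\sigma}-H_{\tau-r})\one_{\{\sigma+\tau\le r\}}.
\]
Next, on every path,
\begin{equation}
 |U|\le\sum_{0\le i<\sigma}|\Delta_{-1-i}|+\sum_{0\le j<\tau}|\Delta_{j-r}|.
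 \label{eq:two-sums}
\end{equation}
If $\sigma+\tau\le r$, this follows from
$U=(H_0-H_{-\sigma})+(H_{\tau-r}-H_{-r})$. Otherwise
$U=\Delta_{-r}+\dots+\Delta_{-1}$, and each of these $r$ increments occurs in
at least one of the two sums.

By (R2), given $\cF_s$, the variables $\sigma$ and $\tau$ are distributed as
the hitting times of $v$ from $X_0$ and $X_s$. Apply Lemma~\ref{lem:stopped} to
each sum in \eqref{eq:two-sums}.
\end{proof}

\section{The uniform lower bound}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Since $M_0=g(X_0)$, Lemmas~\ref{lem:endpoint}, \ref{lem:martingale}
and~\ref{lem:reflection} give
\[
 \Var(H_0)\le\frac n\gamma\cD(F)+(n-1)(8h_v+1)\delta^2.
\]
Substituting $\delta^2=2\cD(F)$ yields \eqref{eq:anchor}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $v$ from Lemma~\ref{lem:anchor}. As $2\le4/\gamma$, we obtain, for all
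$n\ge1$,
\begin{equation}
 \Var(H_0)\le n\Bigl(32\kappa+\frac5\gamma\Bigr)\cD(F)
 \le n\min\Bigl\{37\kappa,\frac{32m}\gamma\Bigr\}\cD(F).
 \label{eq:kemeny}
\end{equation}
By \eqref{eq:rayleigh}, $\Gap(\tP_n)\ge\gamma/(32mn)$. If $K_0$ is constant,
the gap is $1$ and the same bound holds.
\end{proof}

\section{A birth--death rare-state obstruction}
\label{sec:upper}

\subsection{The reversible family}

Put $d=m-1$ and $\Omega=\{0,\dots,d\}$. For $0<a<1$ and $0\le\eta<1-a$, let
\[
 P_\eta(i-1,i)=\eta,\qquad P_\eta(i,i-1)=a\qquad(1\le i\le d),
\]
with the remaining mass of each row on the diagonal. For $\eta>0$ this kernel
is irreducible and reversible, with $\pi_i$ proportional to $(\eta/a)^i$. The
matrix $P_0$ is triangular with diagonal $(1,1-a,\dots,1-a)$. Since eigenvalues
depend continuously on the entries,
\begin{equation}
 \Gap(P_\eta)\to a
 \quad\text{and}\quad \pi_d\to0
 \qquad(\eta\downarrow0).
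 \label{eq:gap-limit}
\end{equation}

Let $W_1,\dots,W_L$ be the random word that passes through the levels
$1,2,\dots,d,\dots,2,1$ in this order. The lengths of its $2d-1$ sojourns are
independent copies of a variable $G$ with $\Pp(G=k)=a(1-a)^{k-1}$, $k\ge1$.
Set $W_t=0$ for all other $t\in\mathbb Z$.

\begin{lemma}[Paths through the top state]
\label{lem:top}
If $\Phi:\Omega^{n+1}\to\mathbb R$ vanishes on words that avoid $d$, then the
stationary $P_\eta$-chain satisfies
\[
 \lim_{\eta\downarrow0}\frac{\E\,\Phi(X_0,\dots,X_n)}{\pi_d}
 =a\sum_{t\in\mathbb Z}\E\,\Phi(W_t,\dots,W_{t+n}),
\]
and the limit is finite.
\end{lemma}

\begin{proof}
By linearity, let $\Phi$ be the indicator of a word $(z_0,\dots,z_n)$, and fix
$j$ with $z_j=d$. By (R2), the limit is the probability that two independent
$P_0$-chains from $d$ begin with $(z_j,\dots,z_0)$ and $(z_j,\dots,z_n)$.

On the right, summing over $t$ amounts to marking a time $t+j$ in the top
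sojourn of $W$. A mark with $k$ letters $d$ before it and $k'$ after it has
weight
\[
 a\,\Pp(G=k+k'+1)=a(1-a)^k\cdot a(1-a)^{k'}.
\]
This is the probability that the two $P_0$-chains hold at $d$ for exactly $k$
and $k'$ steps. The two remaining parts of $W$, read outward from the top
sojourn, are $P_0$-chains from $d-1$, independent of each other and of that
sojourn. So the two sides agree.
\end{proof}

\subsection{The limiting excursion inequality}

Given $y_1,\dots,y_d\in(0,1/2)$, put $x_i=(1-2ay_i)^{-1/2}>1$. Then
$(1-a)x_i^2<1$, and
\begin{equation}
 \E x_i^{2G}=\frac{a}{x_i^{-2}-(1-a)}=\frac1{1-2y_i},
 \qquad \E\bigl[Gx_i^{2G}\bigr]<\infty.
 \label{eq:geometric}
\end{equation}
Define the test function, on count vectors of any total size, and its values
along $W$ by
\[
 F(k)=\one_{\{k_d\ge1\}}\prod_{i=1}^dx_i^{k_i},
 \qquad
 f_t=F(e_{W_1}+\dots+e_{W_t})\quad(0\le t\le L).
\]
Here $f_0=0$, and $\E[Lf_L^2]<\infty$ by \eqref{eq:geometric}.

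\begin{lemma}[Single-excursion bound]
\label{lem:excursion}
With $S=\sum_{t=1}^L(f_t-f_{t-1})^2$, we have $a\,c_m^\star\,\E f_L^2\le\E S$.
\end{lemma}

\begin{proof}
Fix $n\ge2$ and let $J_t=F(e_{W_t}+\dots+e_{W_{t+n-1}})$. The definition of
$c_m^\star$ and \eqref{eq:rayleigh} give
\[
 c_m^\star\Gap(P_\eta)\bigl\{\E H_0^2-(\E H_0)^2\bigr\}
 \le\frac n2\E\Delta_0^2.
\]
Lemma~\ref{lem:top} applies to $H_0$, $H_0^2$ and $\Delta_0^2$. In particular,
$(\E H_0)^2=O(\pi_d^2)$. Divide by $an\pi_d$ and let $\eta\downarrow0$. By
\eqref{eq:gap-limit},
\begin{equation}
 a\,c_m^\star\,\frac1n\E\sum_tJ_t^2\le\frac12\E\sum_t(J_{t+1}-J_t)^2.
 \label{eq:finite-n}
\end{equation}

If $L\le n$, the sequence $J$ runs through $f_0,\dots,f_L$ as the word enters
the window. It equals $f_L$ on the $n-L+1$ windows that contain the whole word.
As the word leaves, the squared increments of $J$ add up to the value of $S$
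for the reversed word, which has the same law as $S$.

If $L>n$, then $J$ takes values in $[0,f_L]$ and changes at most $2L$ times,
since a change requires a nonzero letter to enter or leave. Thus
\eqref{eq:finite-n} implies
\[
 a\,c_m^\star\,\E\Bigl[\frac{(n-L+1)_+}{n}f_L^2\Bigr]
 \le\E S+\E\bigl[Lf_L^2\one_{\{L>n\}}\bigr].
\]
Let $n\to\infty$ and use dominated convergence.
\end{proof}

\subsection{Product tests and the recursion}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
For $1\le j\le d$, let $\ell_j$ be the last time at which $W$ equals $j$, and
let $\ell_{d+1}$ be the time just before its first visit to $d$. Then
$\ell_1=L$, and $W_t=j$ for $\ell_{j+1}<t\le\ell_j$. Put
$p_t=x_{W_1}\cdots x_{W_t}$, so that $f_t=p_t\one_{\{t>\ell_{d+1}\}}$. When
$W_t=j$ we have $p_t=x_jp_{t-1}$, and hence
\[
 (p_t-p_{t-1})^2=\frac{x_j-1}{x_j+1}\,(p_t^2-p_{t-1}^2).
\]
Sum over the last $d$ sojourns and add the square of the first jump of $f$:
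\[
 S\le x_d^2\,p_{\ell_{d+1}}^2
 +\sum_{j=1}^d\frac{x_j-1}{x_j+1}\bigl(p_{\ell_j}^2-p_{\ell_{j+1}}^2\bigr).
\]
Write $w_j=\prod_{i<j}(1-2y_i)$ for $1\le j\le d+1$. After time $\ell_j$ the
word makes one independent sojourn at each of the levels $j-1,\dots,1$. So
\eqref{eq:geometric} gives $\E p_{\ell_j}^2=w_j\E f_L^2$. Since
$w_j-w_{j+1}=2y_jw_j$, Lemma~\ref{lem:excursion} yields
\[
 a\,c_m^\star\le x_d^2w_{d+1}+\sum_{j=1}^d\frac{x_j-1}{x_j+1}\,2y_jw_j.
\]
Let $y_d\uparrow1/2$. The first term vanishes, because $w_{d+1}\to0$ and
$x_d^2\le1/(1-a)$. Then divide by $a$ and let $a\downarrow0$, using
$x_j=1+ay_j+O(a^2)$. We obtain
\[
 c_m^\star\le\sum_{j=1}^dy_j^2w_j
 \qquad\text{for }y_1,\dots,y_{d-1}\in(0,\tfrac12),\quad y_d=\tfrac12.
\]
Set $q_{-1}=1/2$, which is consistent with the recursion, and choose
$y_j=q_{d-1-j}$. The recursion reads $q_{d-j}=y_j^2+(1-2y_j)q_{d-1-j}$, so the
sum telescopes. As $w_1=1$ and $w_{d+1}=0$,
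\[
 c_m^\star\le\sum_{j=1}^d\bigl(q_{d-j}w_j-q_{d-1-j}w_{j+1}\bigr)
 =q_{d-1}=q_{m-2}.
\]

Finally, $u_r=1/q_r$ satisfies $u_0=4$ and $u_{r+1}=u_r+1+1/(u_r-1)$, so
\[
 u_r=r+4+\sum_{k=0}^{r-1}\frac1{u_k-1}.
\]
This gives first $u_r\ge r+4$, that is, $q_{m-2}\le1/(m+2)$, and then
$u_r=r+O(\log(r+2))$. The $k$th summand therefore differs from $1/(k+3)$ by
$O(\log(k+2)/(k+3)^2)$, which is summable. Hence $u_r=r+\log r+O(1)$, and
taking $r=m-2$ finishes the proof.
\end{proof}

\section{Conclusion}

The order $c_m^\star=\Theta(m^{-1})$ found by Xiang and Zhang follows from one
martingale identity, one reflection, and a birth--death example. In the lower
bound the number of states enters only at the last step, through
$\kappa\le(m-1)/\gamma$.

We do not claim that the constant $32$ is sharp. The exact value
$c_2^\star=1/4$ is a separate result \cite[Theorem~1.5]{XZ}, whose lower bound
we neither use nor reprove. Our argument does not decide whether
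$c_m^\star=q_{m-2}$ for $m\ge3$.

\end{document}
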